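# Minimax limits of while-alive regression with a misspecified censoring model

Claude

*Autonomous unpublished manuscript*

## Abstract

While-alive regression relates covariates to the expected weighted number of recurrent and fatal events per unit of expected survival time. The estimator of Fang, Uno and Li (2025) relies on a correct censoring model. We determine how much of this reliance can be removed. Suppose the censoring hazard is known up to a uniform error $\delta$, and death has weight $w$ relative to the most heavily weighted recurrent event. We show that the minimax risk for the regression coefficients has order
$$n^{-1/2}+(\delta/n)^{1/3}+w\delta ,$$
uniformly in the sample size $n$ and in bounded $\delta$ and $w$. We assume a log link, correctly specified splines of degree at least two with fixed interior knots, bounded intensities, a working censoring hazard bounded away from zero, and a nondegenerate time trend. The lower bound also uses a continuous covariate and a strictly feasible interior parameter. No hazard is assumed smooth in the covariates. For a fixed positive death weight, no estimator improves on the order-$\delta$ bias of inverse probability weighting. When death has weight zero, the events just before censoring allow estimation at the optimal rate $n^{-1/3}$ under any bounded censoring hazard, in any fixed covariate dimension.

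## 1 Introduction

Trials in chronic disease often combine recurrent events and death into a single endpoint. Because patients who live longer have more time to accumulate events, the while-alive strategy divides the expected event burden by the restricted mean survival time (Schmidli et al., 2023; Wei et al., 2023; Mao, 2023). Death always enters the denominator of this measure. The investigator decides whether it also enters the numerator, and with what weight.

Several methods address covariate-dependent censoring for such outcomes. Fang, Uno and Li (2025) modeled the while-alive loss rate with spline coefficients. They proved root-$n$ asymptotic normality of an inverse probability of censoring weighted (IPCW) estimator when the censoring model is correct. Baer et al. (2023) and Fang, Zhao and Li (2026) developed robust augmented estimators of marginal means and while-alive rates, and Cortese and Scheike (2026) studied augmentation for proportional means regression. The protection that these methods guarantee against a wrong censoring model requires a correct outcome model.

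General theory suggests that some such requirement is unavoidable. Robins and Ritov (1997) showed that, without smoothness, uniformly consistent estimation of a mean with missing data requires the selection probabilities. In the structure-agnostic framework of Balakrishnan et al. (2023), nuisance functions are known only to lie near working estimates, and first-order debiased estimators are minimax optimal for a broad class of functionals (Jin and Syrgkanis, 2025). Additional model structure can change this conclusion, as Jin et al. (2025) showed for partially linear models. These results do not settle the question for while-alive regression, which restricts the outcome distribution at every time horizon.

In this paper, we obtain matching upper and lower bounds for while-alive regression under the conditions of Section 3.3. The risk has two terms beyond $n^{-1/2}$. The term $w\delta$ comes from an explicit pair of models that have different coefficients and identical observed-data laws. The term $(\delta/n)^{1/3}$ is the cost of learning the rest of the censoring bias from events just before censoring. We first treat independent data and then cluster-correlated data. Proofs are in the Appendix.

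## 2 Motivating examples

Fang, Uno and Li (2025) analyzed two trials. In HF-ACTION the recurrent events were hospitalizations, and a significance test selected exercise test duration for a Cox censoring model. In STRIDE the recurrent events were fall injuries, and the same procedure selected race. Both analyses gave death twice the weight of a recurrent event.

A censoring model chosen in this way is an approximation. We ask whether another estimator could be less sensitive to its error, and whether the answer depends on the death weight. The trials serve only as motivation, and we do not reanalyze them.

## 3 Methods

### 3.1 While-alive regression model

Let $D$ be the time of death and $N_D(t)=\mathbb I(D\le t)$. Let $N_1,\dots,N_K$ count the recurrent events, which stop at $D$. Together these form a multivariate counting process $\mathcal H$ on the study period $[0,\tau]$. The cumulative loss is
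$$\mathcal L(t)=N(t)+wN_D(t),\qquad N(t)=\sum_{k=1}^K w_kN_k(t),$$
with weights normalized so that $w_1=1$ and $0\le w_k\le1$. The covariate $Z$ has law $P_Z$ on a compact set $\mathcal Z\subset\mathbb R^p$. The regression model is
$$\frac{E\{\mathcal L(t)\mid Z\}}{E(D\wedge t\mid Z)}=m_\gamma(t,Z):=\exp\{\beta_\gamma(t)^\top Z\},\qquad 0<t\le\tau . \tag{1}$$
Here $\beta_\gamma(t)=\sum_r\gamma_rJ_r(t)$. The functions $J_r$ form a basis of the splines of degree $d\ge2$ on $[0,\tau]$ with simple interior knots $\xi_1<\dots<\xi_L$, where $L\ge1$. We put $\xi_0=0$. A prime denotes a derivative in $t$.

Let $C$ be the censoring time, $U=D\wedge C$, $\Delta=\mathbb I(D\le C)$ and $Y(t)=\mathbb I(U\ge t)$. An observation $\mathcal O$ consists of $Z$, the exit time $U\wedge\tau$, the reason for exit, and the events up to exit. We observe $n$ independent copies.

The analyst has a nonrandom working censoring hazard $\lambda_0(t\mid z)$, with survival function $G_0$. Fix $B\ge1$ and a parameter set $\Gamma$. For $\delta,w\in[0,B]$, let $\mathcal P(\delta,w)$ contain the laws with $Z\sim P_Z$ that satisfy the following conditions.

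* **(C1)** Model (1) holds for some $\gamma=\gamma(P)\in\Gamma$.
* **(C2)** Given $Z$, the processes $N_1,\dots,N_K,N_D$ have intensities at most $B$ with respect to their joint history.
* **(C3)** Given $Z$, the time $C$ is independent of $\mathcal H$ and has a hazard $\lambda$ with $|\lambda-\lambda_0|\le\delta$.

The choice $\lambda_0\equiv1$, $\delta=B$ covers every censoring hazard bounded by $B$, and so amounts to having no censoring model.

We also consider a larger class $\mathcal P^+(\delta,w)$. In it, (C1)–(C3) hold conditionally on $(Z,V)$ for some unobserved variable $V$, and the right side of (1) is still $m_\gamma(t,Z)$. Thus $V$ may affect mortality, recurrences and dropout, provided it leaves the while-alive rate unchanged.

### 3.2 A corrected estimating function

Conditionally on $Z$, let $S$ and $G$ be the survival functions of $D$ and $C$. Put
$$R(t)=\int_0^tS(s)\,ds,\qquad \mu(t)=E\{\mathcal L(t)\mid Z\},\qquad H=G/G_0 .$$
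With $m=m_\gamma$, model (1) says that $\mu=mR$, so $\mu'-mS=m'R$. A second differentiation eliminates $R$:
$$m'(\mu'-mS)'-m''(\mu'-mS)-m'^2S=0 .$$
Multiply by $H\varphi$, where $\varphi(\tau)=0$, and integrate by parts. Every resulting term is the mean of an observable quantity, except for $\int H'\varphi m'\mu'\,dt$. This term involves the loss rate at the instant of censoring.

The nonfatal part of that rate can be approximated by the recent event rate
$$r_h(t)=\{N(t-)-N(t-h)\}/h,\qquad N(s)=0\ \text{ for }s\le0 .$$
The fatal part has no such approximation, because a death just before censoring hides the censoring time.

For $\theta=(\theta_0,\theta_1)\in\Theta=[0,1]^{1+p}$, let $\varphi=(\tau-t)\exp(\theta_0t+\theta_1^\top Z)$. Let $M_0(t)=\mathbb I(U\le t,\Delta=0)-\int_0^tY\lambda_0\,ds$, and define
$$
\psi(\mathcal O;\gamma,\theta)=\int_0^\tau\frac{Y}{G_0}\Big[(\varphi'm'+2\varphi m'')(d\mathcal L-m\,dt)+\varphi m'^2\,dt\Big]-\int_0^\tau\frac{\varphi m'}{G_0}(r_h-m)\,dM_0 . \tag{2}
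$$
Write $\Psi_n(\gamma,\theta)=n^{-1}\sum_i\psi(\mathcal O_i;\gamma,\theta)$, and let $\|\cdot\|$ be the norm of $L^2(\Theta)$. Our estimator is any measurable minimizer
$$\widehat\gamma\in\arg\min_{\gamma\in\Gamma}\|\Psi_n(\gamma,\cdot)\|,\qquad h=\tau\min\{1,(n\delta^2)^{-1/3}\}. \tag{3}$$

The last integral in (2) has the form of an augmentation term (Robins and Rotnitzky, 1992), but it contains no fitted outcome regression. The integration over test functions follows Bierens (1982) and Domínguez and Lobato (2004).

### 3.3 Minimax properties

We use the following regularity conditions.

* **(i)** The working hazard is measurable and satisfies $1/B\le\lambda_0\le B$.
* **(ii)** The set $\Gamma$ is compact, and $E[\{\beta_\gamma'(\xi_l)^\top Z\}^2ZZ^\top]$ is positive definite for every $\gamma\in\Gamma$ and $l=0,\dots,L$.
* **(iii)** There is an interior point $\gamma^0$ of $\Gamma$ such that $m_0=m_{\gamma^0}$ satisfies $0<(tm_0)'<B$ on $[0,\tau]\times\mathcal Z$, and $m_0'\ne0$ on $[\xi_L,\tau]\times\mathcal Z$.
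* **(iv)** The law $P_Z$ has no atoms.

Condition (ii) requires a time trend at each knot. The trend may come from the intercept alone, so constant treatment effects are allowed. If $Z$ contains an intercept and $E(ZZ^\top)$ is nonsingular, the determinants in (ii) are nonzero polynomials in $\gamma$. The rank condition then fails only on a Lebesgue null set. Condition (iii) is satisfied, for example, by $m_0=e^t$ when $B>(1+\tau)e^\tau$. Condition (iv) holds if one covariate is continuous.

Below, $c$ and $A$ are positive constants that depend only on $\tau,B,K,\mathcal Z,P_Z,\Gamma,\gamma^0$ and the spline basis. We write $\beta^P=\beta_{\gamma(P)}$ and
$$e_n(\delta,w)=n^{-1/2}+(\delta/n)^{1/3}+w\delta .$$

**Theorem 1.** *Let $n\ge1$ and $\delta,w\in[0,B]$.*

*(a) Under (i) and (ii), the estimator (3) satisfies*
$$\sup_{P\in\mathcal P^+(\delta,w)}E_P|\widehat\gamma-\gamma(P)|\le A\,e_n(\delta,w).$$

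*(b) Under (i)–(iv), for every $j\in\{1,\dots,p\}$ and every estimator $T_n$,*
$$\sup_{P\in\mathcal P(\delta,w)}P\big\{|T_n-\beta_j^P(\tau)|\ge c\,e_n(\delta,w)\big\}\ge\tfrac14 .$$
*Without (iv), the same lower bound holds over $\mathcal P^+(\delta,w)$.*

Under (i)–(iv), the minimax risk therefore has order $e_n(\delta,w)$ over both classes. The main cases are as follows.

| | $\delta\lesssim n^{-1/2}$ | $n^{-1/2}\ll\delta\ll1$ | fixed $\delta>0$ |
|---|---|---|---|
| $w=0$ | $n^{-1/2}$ | $(\delta/n)^{1/3}$ | $n^{-1/3}$ |
| fixed $w>0$ | $n^{-1/2}$ | $\delta$ | $1$ |

The next result shows that $w\delta$ measures a failure of identification in the larger class.

**Theorem 2.** *Assume (i)–(iii), and let $\delta,w\in[0,B]$. If $P,\widetilde P\in\mathcal P^+(\delta,w)$ have the same observed-data law, then $|\gamma(P)-\gamma(\widetilde P)|\le Aw\delta$. Conversely, for each $j$ there are $P^0\in\mathcal P(0,w)$ and $P\in\mathcal P^+(\delta,w)$ with the same observed-data law and*
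$$\beta_j^P(\tau)-\beta_j^{P^0}(\tau)\ge cw\delta .$$

The working censoring model is exactly correct under $P^0$. No goodness-of-fit test can therefore distinguish $P$ from correct specification.

The improvement at $w=0$ cannot be obtained from an influence function of bounded variance.

**Theorem 3.** *Assume (i)–(iii), and fix $j$ and $\sigma>0$. There is $c_\sigma>0$ such that the following holds for all $\delta,w\in[0,B]$, with $P^0$ as in Theorem 2. If $E_{P^0}\phi(\mathcal O)=0$ and $E_{P^0}\phi(\mathcal O)^2\le\sigma^2$, then some $P\in\mathcal P(\delta,w)$ satisfies*
$$\beta_j^P(\tau)-\beta_j^{P^0}(\tau)=c_\sigma\delta,\qquad E_P\phi(\mathcal O)\le c_\sigma\delta/2 .$$

Thus the linearized estimator $\beta_j^{P^0}(\tau)+n^{-1}\sum_i\phi(\mathcal O_i)$ has worst-case bias at least $c_\sigma\delta/2$. This covers the linear term of every asymptotically linear estimator, including IPCW and doubly robust estimators. When $w=0$ and $\delta\gg n^{-1/2}$, this bias is of larger order than the minimax risk.

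**Remark 1.** Suppose the IPCW weight of Fang, Uno and Li (2025) at horizon $t$ is computed from $G_0$. Its conditional mean given $(Z,\mathcal H)$ is $H(D\wedge t)=1+O(\delta)$, so their estimating function has bias $O(\delta)$. For fixed $w>0$, Theorem 1(b) shows that no estimator has worst-case error of smaller order than $n^{-1/2}+\delta$. This includes estimators that refit the censoring model or add outcome models.

## 4 Extension to cluster-correlated data

Consider $M$ independent clusters of arbitrary nonrandom sizes. Suppose that all individuals have the same marginal law $P$, and leave the dependence within clusters unrestricted. Form $\Psi_M$ by averaging (2) first within and then across clusters.

**Corollary 1.** *In this setting Theorem 1 holds with $n$ replaced by $M$, where the suprema also range over the dependence within clusters.*

*Proof.* The variance of a cluster average is at most that of one member. The proof of part (a) is therefore unchanged. For part (b), let the members of each cluster be identical copies of one individual. ∎

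## 5 Practical considerations

The bandwidth in (3) uses a bound on $\delta$. If the censoring hazard is only known to be bounded, one can take $\lambda_0\equiv1$ and $h$ of order $n^{-1/3}$. The risk is then $O(n^{-1/3}+w)$, and no smoothing over covariates is needed.

When $n\delta^2\ge1$, the death weight leaves the order of the risk unchanged exactly when $w\lesssim(n\delta^2)^{-1/3}$. Clinically motivated weights, such as $w=2$ in Section 2, are not small. For such weights, Theorem 2 supports reporting a sensitivity analysis for the censoring model even when that model appears to fit well.

## 6 Discussion

The cost of censoring misspecification comes from time variation in the while-alive curve. If the curve is known to be constant in time, then $\mu'=mS$. The estimating function $Z\int Y(d\mathcal L-m\,dt)$ is then unbiased for every censoring hazard, as in ordinary rate models (Lin et al., 2000). With a time trend, our correction uses a shrinking window before censoring. This resembles the identification on thin sets studied by Khan and Tamer (2010), which also leads to rates slower than root-$n$.

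Our results have several limitations. The knots are fixed, and the model must hold at all horizons. Parameters that violate (ii), and losses that count only death, are not covered. The upper bound treats the working hazard as nonrandom and does not allow dropout to be triggered by a recent event. Finally, we determine rates and not constants, and we have not studied the finite-sample performance of (3).

## Appendix

The value of $A$ may change from line to line. Derivatives of Lipschitz functions are understood almost everywhere.

### A.1 Mean and fluctuation of the estimating function

Fix $P\in\mathcal P^+(\delta,w)$ with parameter $\gamma^*$, and let $X=(Z,V)$. In A.1 and A.2, the functions $S,R,\mu,G,H$ are conditional on $X$. By (C2) and (C3),
$$e^{-B\tau}\le S\le1,\qquad |S'|\le B,\qquad e^{-B\tau}\le H\le e^{B\tau},\qquad |H'|\le A\delta . \tag{4}$$
Since $d\ge2$, the functions $m_\gamma'$ and $\mu'=(m_{\gamma^*}R)'$ are uniformly bounded and Lipschitz in $t$.

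Define
$$\alpha_0=E(HR\mid Z)/t,\qquad \alpha_1=E(HS\mid Z),\qquad \alpha_2=E(HS'\mid Z).$$
By (4),
$$e^{-2B\tau}\le\alpha_0,\alpha_1\le e^{B\tau},\qquad|\alpha_2|\le Be^{B\tau}. \tag{5}$$
For $m=m_\gamma$ and $u=m_{\gamma^*}-m$, put
$$\mathcal Du=m'(t\alpha_0u''+2\alpha_1u'+\alpha_2u)-m''(t\alpha_0u'+\alpha_1u),$$
$$\Psi(\gamma,\theta)=-E\Big[(\varphi m'u)(0,Z)+\int_0^\tau\varphi\,\mathcal Du\,dt\Big]. \tag{6}$$
In particular, $\Psi(\gamma^*,\cdot)=0$.

**Lemma 1.** *For $0<h\le\tau$,*
$$E\sup_{\gamma\in\Gamma}\|\Psi_n(\gamma,\cdot)-\Psi(\gamma,\cdot)\|\le A\{(nh)^{-1/2}+\delta(h+w)\}.$$

*Proof.* We first compute the mean. Given $(X,\mathcal H)$, the random measure $dM_0/G_0$ has mean $-\mathbb I(D>t)H'\,dt$. With $\nu_h(t)=E\{r_h(t)\mathbb I(D>t)\mid X\}$, it follows that
$$E(\psi\mid X)=I+\int_0^\tau H'\varphi m'(\nu_h-\mu')\,dt, \tag{7}$$
where
$$I=\int_0^\tau\big[\{(H\varphi)'m'+2H\varphi m''\}(\mu'-mS)+H\varphi m'^2S\big]dt .$$
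Substitute $\mu'-mS=m'R+(uR)'$. The terms without $u$ sum to $(H\varphi m'^2R)'$, which integrates to zero because $R(0)=\varphi(\tau)=0$. Integrating the remaining terms by parts gives
$$I=-(\varphi m'u)(0)-\int_0^\tau H\varphi\{m'(uR)''-m''(uR)'\}\,dt .$$
Hence $E(I)=\Psi(\gamma,\theta)$.

We next bound the last term of (7). For $t\ge h$,
$$E\{r_h(t)\mid X\}=h^{-1}\int_{t-h}^t(\mu'+wS')\,ds=\mu'(t)+O(h+w).$$
By (C2),
$$E\{r_h(t)\mathbb I(D\le t)\mid X\}=h^{-1}E\Big[\int_{t-h}^t\{N(s-)-N(t-h)\}\,dN_D(s)\Bigm|X\Big]\le KB^2h .$$
So $|\nu_h-\mu'|\le A(h+w)$ on $[h,\tau]$, while $|\nu_h-\mu'|\le A$ on $[0,h)$. By (4) and (7),
$$|E\psi-\Psi|\le A\delta(h+w).$$

Finally, we bound the fluctuation. Take a ball containing $\Gamma$. On this ball, $\psi$ and its $\gamma$-derivatives of order at most $\dim\gamma$ are bounded, uniformly in $\theta$, by
$$A\{1+N(\tau)+r_h(C)\mathbb I(C\le\tau)\}.$$
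Here we used $\int_0^\tau r_h\,dt\le N(\tau)$. The number of events in an interval of length $h$ is stochastically dominated by a Poisson variable with mean $KBh$. Thus $Er_h(t)^2\le A/h$ and $EN(\tau)^2\le A$. Given $(X,\mathcal H)$, the density of $C$ on $[0,\tau]$ is at most $2B$. The envelope therefore has second moment at most $A/h$.

Consequently $\Psi_n-E\Psi_n$ and each of these derivatives have second moment at most $A/(nh)$. Sobolev's inequality bounds the squared supremum over the ball by a constant times the sum of their integrated squares. Taking expectations and integrating over $\theta$ completes the proof. ∎

### A.2 Proof of the upper bound

**Lemma 2.** *Under (i) and (ii), $\|\Psi(\gamma,\cdot)\|\ge c|\gamma-\gamma^*|$ for all $\gamma,\gamma^*\in\Gamma$ and all measurable $\alpha_0,\alpha_1,\alpha_2$ satisfying (5).*

*Proof.* Suppose that $\|\Psi\|/|\gamma-\gamma^*|\to0$ along a sequence of such choices. Pass to a subsequence along which $\gamma$, $\gamma^*$ and the unit vectors $(\gamma^*-\gamma)/|\gamma^*-\gamma|$ converge, and the $\alpha_i$ converge weak-* in $L^\infty(dt\otimes P_Z)$. We keep the same symbols for the limits, which still satisfy (5).

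The functions $(m_{\gamma^*}-m_\gamma)/|\gamma^*-\gamma|$ converge to
$$u(t,z)=\{q(t)^\top z\}\int_0^1m_{\gamma+s(\gamma^*-\gamma)}(t,z)\,ds ,$$
where $q$ is the nonzero vector-valued spline whose coefficient is the limiting unit vector. On each knot interval the convergence is uniform, together with two time derivatives. We can therefore pass to the limit in (6) for each $\theta$. By Fatou's lemma, expression (6) with this $u$ vanishes for almost every $\theta\in\Theta$.

That expression is the Laplace transform of a compactly supported signed measure on $[0,\tau]\times\mathcal Z$. The transform is entire, so the measure is zero. Its parts on $\{t=0\}$ and $\{t>0\}$ vanish separately. Hence, for $P_Z$-almost every $z$,
$$m'(0,z)u(0,z)=0,\qquad \mathcal Du(t,z)=0\ \text{ for almost every }t. \tag{8}$$

Let $\xi_l$ be the left endpoint of the first knot interval on which $q$ is not identically zero. As $t\downarrow\xi_l$,
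$$q(t)=(t-\xi_l)^k\{q_0+O(t-\xi_l)\},\qquad q_0\ne0,$$
and $k=d$ if $l\ge1$. By (ii), the quantities $q_0^\top Z$ and $m'(\xi_l,Z)$ are both nonzero with positive probability. Choose such a $z$ at which (8) holds. Then $u(\cdot,z)$ has leading term $u_0(t-\xi_l)^k$ with $u_0\neq0$. There are three cases.

* If $l=0$ and $k=0$, the first equation in (8) fails.
* If $l=0$ and $k\ge1$, then
$$\mathcal Du=m'(0,z)u_0\{k(k-1)\alpha_0+2k\alpha_1\}t^{k-1}+O(t^k).$$
* If $l\ge1$, then
$$\mathcal Du=m'(\xi_l,z)u_0\,\xi_l\,d(d-1)\,\alpha_0\,(t-\xi_l)^{d-2}+O\{(t-\xi_l)^{d-1}\}.$$

In the last two cases, (5) shows that $\mathcal Du\ne0$ almost everywhere on a short interval to the right of $\xi_l$. Each case contradicts (8). ∎

*Proof of Theorem 1(a).* Lemma 2, the definition of $\widehat\gamma$ and the identity $\Psi(\gamma^*,\cdot)=0$ give
$$c|\widehat\gamma-\gamma^*|\le\|\Psi(\widehat\gamma,\cdot)\|\le2\sup_{\gamma\in\Gamma}\|\Psi_n(\gamma,\cdot)-\Psi(\gamma,\cdot)\| .$$
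With $h$ as in (3), the bound in Lemma 1 is at most $Ae_n(\delta,w)$. ∎

### A.3 A mixture construction

**The reference law.** From now on, let $S(t)=e^{-\eta t}$ and $R(t)=\int_0^tS(s)\,ds$. Define
$$b(t,z)=(m_0R)'/S-(1+w)\eta .$$
As $\eta\to0$, we have $b\to(tm_0)'$ uniformly in $(t,z,w)$. By (iii), we can fix $b_0,\eta>0$, independent of $w$, such that
$$b_0\le b\le B-b_0,\qquad 4\eta\le b_0,\qquad\eta\tau\le1/2 .$$
The function $b$ is uniformly Lipschitz in $t$.

Given $Z=z$, generate four independent objects:

* a death time $D$ with survival function $S$;
* a time $T$ with density $\eta$ on $[0,\tau]$, and $T=\infty$ otherwise;
* a background Poisson process with intensity $b(\cdot,z)$;
* a censoring time with hazard $\lambda_0$.

The type 1 events are the background points and the *marked* point $T$, when they precede $D$. No other recurrent events occur. Call this law $P^0$. Its mean loss has derivative
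$$(\eta+b)S-wS'=(m_0R)'. \tag{9}$$
The marked event has intensity at most $2\eta$. Forgetting the mark replaces each intensity by a conditional expectation, by the innovation theorem (Andersen et al., 1993), and so preserves upper bounds. Thus $P^0\in\mathcal P(0,w)$, with parameter $\gamma^0$.

**The alternative parameter.** Fix $j$ and write $\xi=\xi_L$. Let $\gamma^\varepsilon$ be obtained from $\gamma^0$ by adding $\varepsilon(t-\xi)_+^d$ to the $j$th coefficient curve. For $h\in(0,1]$ and a small constant $a\in(0,1]$, set
$$\varepsilon=a^2\delta h,\qquad m=m_{\gamma^\varepsilon}.$$
For small $a$, condition (iii) ensures that $\gamma^\varepsilon\in\Gamma$ and that $|m'|$ is bounded away from zero on $[\xi,\tau]\times\mathcal Z$. Define
$$f=0\ \text{ on }[0,\xi],\qquad f=\{(m_0-m)R\}'/m'\ \text{ on }[\xi,\tau].$$
Since $d\ge2$, the function $f$ is continuous at $\xi$. On $[\xi,\tau]$ it is smooth, with $|f|+|f'|+|f''|\le A\varepsilon$.

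Call functions $\rho(t)$ and $g(t,z)$ with values in $\mathbb R^4$ an *admissible pair* if $\rho''$ and $g$ are Lipschitz in $t$, $g$ is measurable, $\rho(0)=\rho'(0)=g(0,z)=0$, and
$$g\cdot\rho=f,\qquad g\cdot\rho'=g\cdot\rho''=0, \tag{10}$$
$$|\rho|+|\rho'|+w|\rho''|\le Aah,\qquad|\rho''|+w|\rho'''|\le Aa,\qquad|g'|\le Aa\delta . \tag{11}$$
The constants in (11) do not depend on $a,h,\delta,w$. The curve $\rho$ will perturb restricted mean survival, and $g$ will perturb censoring. All divergences below refer to observed data.

**Lemma 3.** *For sufficiently small $a$, each admissible pair yields laws $P_v\in\mathcal P(\delta,w)$, $v\in\{-1,1\}^4$, with parameter $\gamma^\varepsilon$. Their observed-data laws have bounded densities with respect to that of $P^0$. Their average $Q$ satisfies*
$$\chi^2(Q,P^0)\le Ah\|\omega\|_\infty^2,\qquad\omega=m'f'-w\,g\cdot\rho''' .$$

*Proof.* *Step 1: the laws.* Condition on $Z=z$, and put
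$$\ell=m'\rho+(m-b)\rho'+w\rho'',\qquad\kappa(y)=(1-y/h)_+ .$$
By (11), $|\ell|\le Aah$ and $|\ell'|\le Aa$. Differentiating (10) gives $g'\cdot\rho=f'$, $g'\cdot\rho'=0$ and $g'\cdot\rho''=-g\cdot\rho'''$. Therefore
$$g\cdot\ell=m'f,\qquad g'\cdot\ell=\omega . \tag{12}$$
Define
$$S_v=S+v\cdot\rho',\qquad G_v=G_0(1+v\cdot g),$$
$$x_v(s,t)=\eta S(t)+\big[\{v-g(t)\}\cdot\ell(t)\big]\kappa(t-s),\qquad0\le s\le t\le\tau .$$
We specify the joint law of the marked event and death by the following densities.

| | death at $t\le\tau$ | alive at $\tau$ |
|---|---|---|
| earlier marked event at $s$ | $-\partial_tx_v(s,t)$ | $x_v(s,\tau)$ |
| no marked event | $-S_v'(t)+\int_0^t\partial_tx_v(s,t)\,ds$ | $S_v(\tau)-\int_0^\tau x_v(s,\tau)\,ds$ |

The total mass is $S_v(0)=1$. At $\rho=g=0$ these are the densities under $P^0$, which are bounded away from zero. Since $|\kappa'|\le1/h$, the bounds on $\ell$ and (11) show that each entry changes by at most $Aa$. For small $a$ they therefore define a probability law. Under it, $D$ has survival function $S_v$, and $x_v(s,t)$ is the density of a marked event at $s$ with survival beyond $t$.

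Each transition intensity is a ratio whose numerator and denominator are within $Aa$ of their values under $P^0$. Those denominators are bounded away from zero. For small $a$, the marked-event and death intensities are thus at most $4\eta$. Adding the same independent background process as before gives (C2).

Draw $C$ independently with survival function $G_v$. Its hazard is $\lambda_0-(v\cdot g')/(1+v\cdot g)$. By (i) and (11), for small $a$ this hazard is nonnegative and within $\delta$ of $\lambda_0$. This gives (C3) and completes the definition of $P_v$.

*Step 2: the regression model.* The restricted mean survival time is $R_v=R+v\cdot\rho$. By (9), (12) and the definition of $f$, the mean loss has derivative
$$x_v(t,t)+bS_v-wS_v'=(m_0R)'-m'f+v\cdot(m\rho)'=(mR_v)' .$$
Hence (C1) holds exactly, with parameter $\gamma^\varepsilon$.

*Step 3: the observed mixture.* It suffices to compare the laws of the exit time, the reason for exit and the observed marked event. The full observation is obtained from these by adding background points and forgetting the mark. This operation is the same under every law, so it cannot increase $\chi^2$.

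Let $E_v$ denote the uniform average over $v$. By (10),
$$E_v(G_vS_v)=G_0S,\qquad E_v(G_vS_v')=G_0S' .$$
Differentiating the first identity and subtracting the second gives $E_v(G_v'S_v)=G_0'S$. So the exit time and reason for exit have the same joint law under $Q$ and $P^0$.

Next, $E_v[(1+v\cdot g)\{(v-g)\cdot\ell\}]=0$. Together with (12), this gives
$$E_v(G_vx_v)=G_0\eta S,\qquad E_v(G_v'x_v)=G_0'\eta S+G_0\omega\kappa ,$$
where $\kappa=\kappa(t-s)$. Differentiating the first identity and subtracting the second gives
$$E_v(G_v\partial_tx_v)=G_0\eta S'-G_0\omega\kappa .$$

Under $P_v$, a marked event at $s$ is followed by death at $t$, censoring at $t$ or completion of follow-up with respective densities
$$-G_v\partial_tx_v,\qquad-G_v'x_v,\qquad G_v(\tau)x_v(s,\tau).$$
After averaging, the first two differ from their $P^0$ values by $\pm G_0(t)\omega(t)\kappa(t-s)$, and the third is unchanged. By subtraction, the death and censoring densities with no marked event differ by at most $h\|\omega\|_\infty$. The probability of completion with no marked event is unchanged.

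By (i), all these densities are bounded away from zero under $P^0$, and they are bounded above under $P_v$. Since $\kappa(t-s)$ is supported on a strip of width $h$, the conditional $\chi^2$ divergence is at most $A(h+h^2)\|\omega\|_\infty^2$. Integrating over $z$ completes the proof. ∎

### A.4 Two admissible pairs

Fix a smooth function $\vartheta$ that vanishes near $0$ and equals one on $[\xi/2,\tau]$.

**Pair I: a nearby observed law.** For any $h\in(0,1]$, take
$$\rho=(ah\vartheta,0,0,0),\qquad g=(f/(ah),0,0,0).$$
The function $g$ vanishes on $[0,\xi]$, and $\rho$ is constant on $[\xi,\tau]$. So (10) holds and $\omega=m'f'$. Conditions (11) follow from $w\le B$ and $|g'|\le A\varepsilon/(ah)=Aa\delta$. Lemma 3 gives
$$\chi^2(Q,P^0)\le Ah\varepsilon^2=Aa^4\delta^2h^3 . \tag{13}$$

**Pair II: an identical observed law.** Suppose $w>0$, and take $h=w/B$. We make mortality oscillate so that the two terms of $\omega$ cancel. On $[\xi,\tau]$, with right derivatives at $\xi$, put $k=m'f'/(aB)$ and
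$$\rho=ah\Big(1,\ t,\ h\cos\frac th,\ h\sin\frac th\Big),\qquad g=\Big(\frac f{ah}-kt,\ k,\ k\sin\frac th,\ -k\cos\frac th\Big).$$
Then
$$\rho'=ah\Big(0,1,-\sin\frac th,\cos\frac th\Big),\quad\rho''=-a\Big(0,0,\cos\frac th,\sin\frac th\Big),\quad\rho'''=\frac ah\Big(0,0,\sin\frac th,-\cos\frac th\Big).$$
These formulas give (10) and $w\,g\cdot\rho'''=wak/h=m'f'$. Thus $\omega=0$ on $[\xi,\tau]$. The bounds on $\rho$ in (11) hold because $w=Bh$. Also $|k|+|k'|\le A\varepsilon/a=Aa\delta h$, which gives $|g'|\le Aa\delta$.

On $[0,\xi)$, let $\zeta(t)=h^2[1-\cos\{(t-\xi)/h\}]$ and set
$$\rho(t)=\vartheta(t)\{\rho(\xi)+(t-\xi)\rho'(\xi)+\zeta(t)\rho''(\xi)\},\qquad g(t,z)=(t/\xi)\,g(\xi,z).$$
Then $\rho,\rho',\rho''$ and $g$ are continuous at $\xi$, and the initial conditions hold. The bounds $|\zeta^{(i)}|\le2h^{2-i}$ for $i=0,\dots,3$ give (11).

Since $f(\xi)=0$, the vector $g(\xi,z)$ is orthogonal to $\rho(\xi)$, $\rho'(\xi)$ and $\rho''(\xi)$. Hence $g$ is orthogonal to $\rho$ and all its derivatives on $[0,\xi)$. So (10) and $\omega=0$ hold there too. By Lemma 3,
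$$Q\text{ and }P^0\text{ have the same observed-data law, with }\ \varepsilon=a^2w\delta/B . \tag{14}$$

### A.5 Proofs of the lower bounds

In both constructions, $\beta_j(\tau)$ exceeds its value under $P^0$ by $\varepsilon(\tau-\xi)^d$. Moreover $Q\in\mathcal P^+(\delta,w)$, with $V$ uniform on $\{-1,1\}^4$.

*Proof of Theorem 1(b).* We use Le Cam's testing bound (Tsybakov, 2009). Suppose two sample laws, or mixtures of sample laws, have total variation distance at most $1/2$, and their target values differ by $2s$. Then every estimator has error at least $s$, with probability at least $1/4$, under one of the constituent laws. We apply this to each term of $e_n$.

*The term $n^{-1/2}$.* Repeat the construction of $P^0$ with $\gamma^\varepsilon$ in place of $\gamma^0$, now taking $\varepsilon=an^{-1/2}$. Only the background intensity changes, and it changes by at most $A\varepsilon$. For small $a$, the new law lies in $\mathcal P(0,w)$. Both Poisson intensities are bounded away from zero, so the Kullback–Leibler divergence between the samples is at most $An\varepsilon^2=Aa^2$. Pinsker's inequality bounds their total variation distance by $1/2$ for small $a$.

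*The term $(\delta/n)^{1/3}$.* We may assume $n\delta^2\ge1$, since otherwise this term is at most $n^{-1/2}$. Use Pair I with $h=(n\delta^2)^{-1/3}$, so that $\varepsilon=a^2(\delta/n)^{1/3}$. By (13) and Pinsker's inequality, samples from $Q$ and $P^0$ have total variation distance at most $(n\chi^2/2)^{1/2}\le Aa^2$. This is at most $1/4$ for small $a$.

*The term $w\delta$.* Use Pair II. By (14), the total variation distance is zero.

The largest of the three terms is at least $e_n/3$. This proves the bound over $\mathcal P^+(\delta,w)$.

To pass to $\mathcal P(\delta,w)$, we use the randomization device of Robins and Ritov (1997). By (iv), we can partition $\mathcal Z$ into $2n^2$ cells of equal probability. Assign an independent uniform vector $v$ to each cell, and use the conditional law $P_v(\cdot\mid z)$ on that cell. Every assignment gives a member of $\mathcal P(\delta,w)$ with parameter $\gamma^\varepsilon$.

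Now average the sample law over assignments. Given covariates in distinct cells, this average equals the conditional law of a sample from $Q$. The probability that two of the $n$ covariates share a cell is at most $1/4$. The average is therefore within $1/4$ of the sample law of $Q$, and hence within $1/2$ of that of $P^0$. The testing bound applies again. ∎

*Proof of Theorem 2.* The estimator (3) has the same distribution under $P$ and $\widetilde P$. Theorem 1(a) gives $|\gamma(P)-\gamma(\widetilde P)|\le2Ae_n(\delta,w)$, and we let $n\to\infty$. The converse is (14) when $w>0$. When $w=0$, take $P=P^0$. ∎

*Proof of Theorem 3.* Use Pair I. By the Cauchy–Schwarz inequality and (13),
$$|E_Q\phi|\le\sigma\{\chi^2(Q,P^0)\}^{1/2}\le A\sigma h^{1/2}\varepsilon .$$
Choose $h\in(0,1]$ with $A\sigma h^{1/2}\le(\tau-\xi)^d/2$, and put $c_\sigma=a^2h(\tau-\xi)^d$. Each $P_v$ then shifts $\beta_j(\tau)$ by $c_\sigma\delta$. The function $\phi$ is integrable under each $P_v$ by Lemma 3, and the average of $E_{P_v}\phi$ is at most $c_\sigma\delta/2$. At least one $P_v$ therefore has the stated property. ∎
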